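# How Much Concurrent Training Can Improve Behavioral Cloning from Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavioral cloning from observation (BCO) lets a robot imitate unlabeled demonstrations by labeling them with a learned inverse dynamics model. Robertson and Walter start this process from a few labeled demonstrations, retrain the model together with the policy, and argue that each rollout is then worth a constant fraction of a labeled demonstration. We determine the worst-case exchange rate up to universal constants.

Suppose there are $A$ actions, unlabeled demonstrations are unlimited, and each transition determines its action through a model in a known class of size at most $e^K$. At target error $\epsilon\le 1/20$, a budget of $m$ labeled demonstrations followed by $n$ rollouts in $R$ rounds is worth

$$D_{\rm BC}=\bar m\,\rho\,\log\Big(2+\frac{n}{\bar m\rho}\Big),\qquad \bar m=m+\frac1\epsilon,\qquad \rho=\min\Big\{R,\Big\lceil\frac{n}{A\bar m}\Big\rceil\Big\}$$

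labeled demonstrations. That is, total variation error $\epsilon$ can be guaranteed with probability $9/10$, at every horizon, if $D_{\rm BC}\ge CK/\epsilon$ and only if $D_{\rm BC}\ge cK/\epsilon$. The lower bound applies to all algorithms. The upper bound allows stochastic experts and dynamics, but we make no claim of computational efficiency.

## 1 Introduction

Learning a skill by trial and error can take more interaction than a robot can afford. Demonstrations reduce this cost, but the most plentiful ones, such as videos, do not record actions. BCO [1] supplies the missing actions with an inverse dynamics model trained on the robot's own experience.

Robertson and Walter [2] propose to begin with a small labeled dataset and then alternate between improving the inverse model and improving the policy. In their analysis, any sufficiently good initial policy generates useful data at a constant rate. Concurrent training then matters mainly when the initial policy is barely good enough. It is natural to ask how far any method with the same resources could go.

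We answer this for finite classes of deterministic inverse models and unlimited unlabeled demonstrations, in the worst case over environments and horizons. The formula in the abstract has three regimes.

- **One round.** Rollouts multiply the value of the labeled data by only $\log(2+n/\bar m)$, even when the initial policy is accurate.
- **Several rounds.** Each round adds a logarithmic term of its own, provided it contains about $A\bar m$ rollouts or more.
- **Unlimited rounds.** The linear exchange rate of [2] appears, with one label costing $\Theta(A/\log A)$ rollouts.

Concurrent training can therefore save exponentially many rollouts, far more than [2] suggests. On the other hand, the sample bounds stated in [2] cannot hold uniformly in the number of actions.

The first part of the paper gives the lower bound and a matching variant of BCO. The second part gives two further examples. The first shows that, for large enough model classes, rollouts collected before the labels arrive save at most a constant factor. The second shows that a similar lower bound persists, again for large enough classes, when each mistake delays the expert's return to its path by only a constant number of steps.

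## 2 Related Work

Torabi et al. [1] introduced BCO and its iterated form. The semi-supervised protocol that we study is from [2]. Morin et al. [3] study its offline version. They show that cloning unlimited pseudo-labeled data is equivalent to composing the inverse model with a model of the expert's next state, and we use that description of the cloned policy.

Sun et al. [4] gave a provably efficient method for imitation from observation. It uses one round per time step and a number of episodes polynomial in the horizon. Kidambi et al. [5] use forward models and prove a bandit-type lower bound in the number of actions. Both allow finitely many demonstrations and transitions that do not determine the action, under other assumptions on function classes. Neither gives a trade-off involving labels or rounds.

Several limiting cases of our formula have known counterparts.

- Foster et al. [6] prove horizon-free bounds for behavioral cloning (BC).
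- Chen et al. [7] and Chakraborty and Ma [8] show that allowing many guesses improves learning from demonstrations by a logarithmic factor. Our one-round upper bound uses the same mechanism.
- Filmus et al. [9] find the optimal mistake bound $\Theta(AK/\log A)$ for $e^K$ experts under realizable bandit feedback. This parallels our rate for unlimited rounds.
- Huang et al. [10] bound the number of deployments in reinforcement learning from below, by showing that a batch advances only logarithmically many layers.

Our lower bound combines the argument of [10] with the rarely visited initial states of Rajaraman et al. [11].

The main technical contribution is the upper bound, which reuses one labeled dataset in every round and loses no factor in the horizon, the rounds or the actions. Its ingredients include information bounds for posterior sampling [12, 13] and noise injection, which Laskey et al. [14] apply to the demonstrator. To our knowledge, the joint dependence on labels, rollouts, rounds and actions had not been determined for imitation from observation.

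## 3 Preliminaries

### 3.1 Notation

An environment has a finite state space, $A\ge2$ actions, an initial distribution, dynamics $P(s'\mid s,a)$ and horizon $T$. The expert $\pi^*$ is Markov and may be stochastic. Its states follow the kernel
$$V(s'\mid s)=\sum_a\pi^*(a\mid s)P(s'\mid s,a).$$

The robot first receives $m\ge0$ independent expert episodes with their actions. It then runs at most $n\ge1$ episodes of its own, called *rollouts*, in at most $R\ge1$ rounds. At the start of a round it chooses the number of rollouts and a policy for each, using all earlier data. Policies may be randomized and may depend on the history within their episode. Finally, the robot outputs a policy $\hat\pi$.

We write $\operatorname{err}(\pi)$ for the total variation distance between an episode of $\pi$ and an episode of $\pi^*$, and $J(\pi)$ for the expected total cost. If total costs lie in $[0,1]$, then $J(\pi)-J(\pi^*)\le\operatorname{err}(\pi)$.

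Logarithms are natural, and $c,C$ denote positive universal constants. For a target error $0<\epsilon\le1/20$, set
$$\bar m=m+\frac1\epsilon,\quad k=\frac n{\bar m},\quad \rho=\min\{R,\lceil k/A\rceil\},\quad \Lambda=\rho\log\Big(2+\frac k\rho\Big),\quad D_{\rm BC}=\bar m\Lambda .$$

### 3.2 The Missing-Transition Problem

Following [2], a cost is *recoverable* with parameter $u$ if one deviation raises the expert's cost-to-go by at most $u/2$. A policy with per-step error $\epsilon_0<1/u$ is *recurrent*.

The analysis in [2] notes that a recurrent policy spends a fraction $1-u\epsilon_0$ of its time on the expert's distribution, and counts those steps as fresh expert samples. However, these steps are not a random subset of the expert's steps. The omitted transitions are the ones the robot cannot yet produce, together with those that follow them. The difficulty lies in reaching these transitions.

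## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1 (Learnability).** The robot knows a class $\mathcal M$ of maps from pairs of states to actions, with $\log|\mathcal M|\le K$. Some $M\in\mathcal M$ satisfies $M(s,s')=a$ whenever $P(s'\mid s,a)>0$.

**Assumption 4.2 (Unlimited unlabeled demonstrations).** The robot knows the law of the expert's state sequence.

Labeling the demonstrations with $f\in\mathcal M$ and cloning them gives the policy
$$\pi_f(a\mid s)=V(\{s':f(s,s')=a\}\mid s).$$

The upper bound needs no other assumption. The lower bound also accommodates the noisy demonstrators of [2]. A *$\zeta$-expert* is a deterministic policy whose action is replaced, with probability $\zeta$, by a uniformly chosen different action.

### 4.2 Lower Bound

**Theorem 4.3.** *Suppose $D_{\rm BC}\le K/(2500\epsilon)$ and $T\ge210\Lambda$, and let $0\le\zeta\le1/(8T)$. There is a family of environments with $\zeta$-experts, satisfying Assumptions 4.1 and 4.2 with a common class and a common known cost, with the following properties.*

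1. *Every episode has total cost $0$ or $1$, so the cost is recoverable with $u=2$.*
2. *For every robot, some member of the family gives $J(\hat\pi)-J(\pi^*)>\epsilon$ with probability at least $1/7$.*

*If $A\ge k$, the condition on the horizon can be replaced by $T\ge275$.*

The environment consists of many combination locks. Each is entered so rarely that the labeled data is likely to miss it, and it receives about $k$ rollouts. We show that these rollouts uncover only $O(\Lambda)$ nats of its combination. The class has room for about $K/\Lambda$ locks that are longer than this. The proof is in Appendix A.1.

### 4.3 Optimal Iterative BCO

Let $N=\lceil2/\epsilon\rceil$. A *block* is a sequence of $N$ episodes, with its steps numbered $1,\dots,NT$. A *labeler* $g$ assigns to each step an action or the symbol "?", using the states of the block up to the end of that step.

A labeler defines a policy $\pi^g$. In state $s$, draw an imagined next state from $V(\cdot\mid s)$ and evaluate $g$ on it. Play the resulting action, or a uniformly random action if the result is "?". If $g$ always outputs the label of $f$, then $\pi^g=\pi_f$.

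**Algorithm 1.** The inputs are a prior on $\mathcal M$, a threshold $B$, a batch size $b$ and a number of stages $R_0$.

1. Condition the prior on the labeled demonstrations.
2. Repeat $R_0$ times, writing $\nu$ for the posterior at the start of the stage:
   - *Sampling round.* Independently $b$ times, draw $f\sim\nu$ and run $\pi_f$ for $N$ episodes. Update the posterior.
   - Draw $M_1$ from the updated posterior. At step $i$, let $g$ output the label of $M_1$ if the models that agree with $M_1$ on steps $1,\dots,i$ have $\nu$-mass at least $1/B$. Otherwise let it output "?".
   - *Noise round.* Independently $bN$ times, draw $r$ uniformly from $\{1,\dots,N\}$. Take $r-1$ fresh unlabeled demonstrations as the beginning of a block, and run $\pi^g$ for its $r$-th episode. Update the posterior.
3. Draw $\hat M$ from the posterior and return $\pi_{\hat M}$.

No rollout depends on another rollout of the same round. When $\rho$ is below a universal constant, step 2 is replaced by at most one sampling round.

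**Theorem 4.4.** *Under Assumptions 4.1 and 4.2, there are parameters and a randomized choice of prior for which Algorithm 1 uses at most $n$ rollouts and $R$ rounds and satisfies, in every environment,*
$$\Pr\big(\operatorname{err}(\hat\pi)>\epsilon\big)\le\frac{CK}{\epsilon D_{\rm BC}} .$$

The proof tracks the entropy of the labels of a fresh block. The labeled data makes this entropy $O(K/(\epsilon\bar m))$. The sampling round locates the first step at which the labels have become surprising, and the noise round finds the action at that step. Up to estimation errors, each stage thus removes about $\log B$ nats from every block that is still mislabeled.

The estimation errors are charged to the information gained about $M$. This information totals at most $K$ over all stages, which is why the errors do not accumulate with the number of rounds. The details are in Appendix A.2.

### 4.4 BCO vs. BC

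Call a budget $(m,n,R)$ *sufficient* if, for every horizon, class and unlabeled law, some robot attains error at most $\epsilon$ with probability at least $9/10$ in all environments satisfying Assumptions 4.1 and 4.2. The two theorems give the following.

**Corollary 4.5.** *A budget is sufficient if $D_{\rm BC}\ge CK/\epsilon$, and only if $D_{\rm BC}\ge cK/\epsilon$.*

When $n\le\bar m$, this is the usual supervised requirement of order $K/\epsilon$ labels. So $D_{\rm BC}$ is the effective number of labeled demonstrations. Its special cases follow from the definition and the fact that $\log(2+x)/x$ is decreasing.

| Regime | $D_{\rm BC}$, up to constants |
|---|---|
| $R=1$, or $A\ge n/\bar m$ | $\bar m\log(2+n/\bar m)$ |
| $R\le n/(A\bar m)$ | $\bar mR\log\big(2+n/(\bar mR)\big)$ |
| $R$ unlimited | $\bar m\log(2+n/\bar m)+n(\log A)/A$ |

**The cost of self-improvement.** Let $m\ge1/\epsilon$, and let $\epsilon_0=K/m$ be the order of the error available from labels alone. Improving on it by a large factor $F=\epsilon_0/\epsilon$ requires $\Lambda\ge cF$. With one round, the necessary and sufficient number of rollouts is $me^{\Theta(F)}$. For fixed $A$, it drops to $\Theta(mF)$ once $CF$ rounds are allowed. Since $\Lambda\le R\log(2+k/R)$, even $mF^{O(1)}$ rollouts require $\Omega(F/\log F)$ rounds.

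**Learning without labels.** If $m=0$ and $R\le cK/\log A$, the necessary and sufficient number of rollouts is
$$n=\frac R\epsilon\,e^{\Theta(K/R)}.$$

**The bounds of [2].** For fixed $u$ and $\epsilon_0$, Theorems 4.9 and 4.10 of [2] state that $O(K/\epsilon^2)$ samples suffice, where $K$ is the complexity of the inverse model. Take $K\ge1/\epsilon$ and $m=\lceil K/\epsilon_0\rceil$, with $\epsilon_0$ a constant small enough that the initial policy is recurrent with high probability. Take $n=O(K/\epsilon^2)$ and $A\ge k$.

Then $\Lambda=O(\log(1/\epsilon))$, so Theorem 4.3 applies for small $\epsilon$ with $T=275$. At this horizon, counting steps instead of episodes changes only constants. Hence no algorithm satisfies those bounds with constants independent of $A$. The same conclusion holds for the kernel norm used in [2], by the remark ending Appendix A.1.

## 5 Examples

We now examine two other ingredients of [2]: starting from labeled data, and recovering from mistakes. The proofs are in Appendix A.3.

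### 5.1 Late Labels

The gain $\Lambda$ depends on the labels being available to guide the rollouts.

**Theorem 5.1.** *Change the protocol so that the labeled demonstrations arrive after the last round. Suppose that $K,T\ge CR\log(2+n/R)$ and $\bar m\le K/(66\epsilon)$. There is a two-action family satisfying Assumptions 4.1 and 4.2 such that every robot, on some member, has $\operatorname{err}(\hat\pi)>\epsilon$ with probability at least $2/15$.*

In this range, a robot that explores first needs as many labels, up to a constant factor, as a robot that never explores.

### 5.2 Slippery Locks

Theorem 4.3 has $u=2$ for the task cost. In [2], recoverability is also applied to the time spent away from the expert's distribution. To capture this, let the *off-path cost* charge $1$ for each step that ends in a state the expert never visits.

**Theorem 5.2.** *Let $\Lambda'=R\log\big(R(2+n/m)\big)$, and suppose $C\Lambda'^2\le K\le m$. There is a family satisfying Assumptions 4.1 and 4.2, with two actions, deterministic transitions, deterministic experts and horizon $O(\Lambda')$, whose off-path cost is recoverable with $u=12$. For this cost, every robot has*
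$$J(\hat\pi)-J(\pi^*)\ge\frac{cK}{m\Lambda'}$$
*with probability at least $1/4$ on some member. This holds even if the robot is told the expert's next state from every state.*

When $n/m\ge R^2$, the quantity $\Lambda'$ has the order of $R\log(2+n/(mR))$, as in the middle row of the table. We do not prove a matching upper bound for the off-path cost, whose total can exceed $1$.

## 6 Discussion

For finite classes of deterministic inverse models and unlimited unlabeled data, we have determined how labels, rollouts and rounds trade against one another in the worst case. A good initial policy does not by itself make rollouts a linear substitute for labels. That requires frequent retraining, and the best exchange rate is then of order $A/\log A$.

The results are statistical. Algorithm 1 maintains an exact posterior, its prior comes from a minimax argument, and we have not optimized its constants. It remains to find an efficient version, to allow finitely many unlabeled demonstrations, and to treat transitions that do not determine the action.

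## Appendix: Proofs

### A.1 The Lower Bound

**Locks.** Fix $2\le q\le A$. A lock has levels $1,\dots,L$, each with a key $\theta\in[q]=\{1,\dots,q\}$. There are failure states $x_a$ for $a>q$ and $x_{ab}$ for distinct $a,b\in[q]$. At a level with key $\theta$:

- Action $\theta$ leads to the next level, or to an open state after level $L$.
- An action $a>q$ leads to $x_a$.
- An action $a\in[q]\setminus\{\theta\}$ leads uniformly to one of $q$ states: $x_{ab}$ for $b\in[q]\setminus\{a\}$, or $x_{\theta a}$.

From every state that is not a level, action $a$ leads to a resting state $z_a$. Entering a failure state costs $1$, and nothing else has a cost. The expert plays the key at each level and action $1$ elsewhere, with noise $\zeta$.

Transitions determine actions, since $x_{ab}$ is produced by $a$ if $a\ne\theta$ and by $b$ if $a=\theta$. The expert enters each $x_{ab}$ with probability $\zeta/((A-1)q)$, whatever the key. Thus $V$ does not depend on the keys.

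A wrong action $a\in[q]$ reveals the key with probability $1/q$. Otherwise its outcome has the same likelihood under every key other than $a$.

**Lemma A.1.** *Suppose the keys of a lock are independent and uniform, and the robot learns about them only through rollouts. Suppose each rollout starts at its first level with probability $w$ and otherwise never enters it. Let $\Phi$ be the deepest level at which any rollout acts, or $0$ if there is none, and let $v=wn$. Then*
$$\mathbb E\Phi\le R\big(3+\log_q(1+v/R)\big)\qquad\text{and}\qquad\mathbb E\Phi\le1+15v/q .$$

*Proof.* Given the transcript, the keys beyond the current value of $\Phi$ remain independent and uniform. To increase $\Phi$ by more than $s$ in one round, some rollout must enter the lock and guess $s$ such keys. A round of $n_r$ rollouts therefore increases $\Phi$, in conditional expectation, by at most
$$\sum_{s\ge0}\min\{1,wn_rq^{-s}\}\le3+\log_q(1+wn_r).$$
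Summing over rounds and using concavity with $\sum_r n_r\le n$ gives the first bound.

For the second bound, reveal the rollouts one at a time. Call a level *solved* once its key has been played or revealed. The solved levels form an initial segment, so $\Phi$ exceeds their number by at most one.

Call an action at an unsolved level an *attempt*. After a rollout's first attempt, all its further attempts are at untouched levels, each passed with probability at most $1/2$. The expected total number of attempts is therefore at most $3v$.

The key of an unsolved level is uniform over the elements of $[q]$ not yet tried there. An attempt with fewer than $q/2$ predecessors at its level thus solves it with probability at most $2/q+1/q$. The number of levels solved by the remaining attempts is at most $2/q$ times the total number of attempts. So the expected number of solved levels is at most $(5/q)\cdot3v$. ∎

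**Proof of Theorem 4.3.** Set
$$w=\frac1{2\bar m},\qquad q=\min\{A,\lceil k\rceil+1\},\qquad L=\Big\lceil\frac{136\Lambda}{\log q}\Big\rceil+3,\qquad j=\lceil16\epsilon\bar m\rceil .$$
Since $\epsilon\bar m\ge1$, we have $j\le17\epsilon\bar m$ and $8\epsilon\le jw<1$. Use $j$ locks with independent uniform keys. An episode starts in each lock with probability $w$, and otherwise in $z_1$.

We claim that, in the setting of Lemma A.1 with $v=k/2$,
$$\log q\le2\Lambda\qquad\text{and}\qquad\mathbb E\Phi\cdot\log q\le17\Lambda. \tag{1}$$

If $k\le A$, then $\Lambda=\log(2+k)$ and $k\le q\le k+2$. The second bound of the lemma gives $\mathbb E\Phi\le8.5$, and (1) follows. In this case also $\Lambda\le2\log q$, so $L\le275$.

If $k>A$, then $q=A$ and $k/\rho\ge A/2$, so $\log q\le2\Lambda/\rho$. When $\rho=R$, the first bound of the lemma gives $\mathbb E\Phi\cdot\log q\le7\Lambda$. When $\rho=\lceil k/A\rceil$, the second gives $\mathbb E\Phi\le8.5\rho$. This proves (1).

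It follows that $L\log q\le144\Lambda$. Hence $L\le T$, and the class of all key assignments satisfies
$$\log|\mathcal M|=jL\log q\le2448\,\epsilon D_{\rm BC}\le K .$$

Fix one lock. With probability at least $1-mw\ge1/2$, no labeled demonstration enters it. Condition on this event, on the labeled data, and on the keys of the other locks. Lemma A.1 applies, and (1) gives $\Pr(\Phi>L-3)\le1/8$.

If $\Phi\le L-3$, opening the lock requires guessing three fresh keys, which succeeds with probability at most $1/8$. So, without the conditioning, $\hat\pi$ started in this lock fails with average probability at least $\frac12\cdot\frac34=\frac38$. The expert fails with probability at most $\zeta L\le1/8$.

The gap $J(\hat\pi)-J(\pi^*)$ therefore has mean at least $jw/4$, and it never exceeds $jw$. It must exceed $jw/8\ge\epsilon$ with probability at least $1/7$. Since this holds on average over the keys, it holds for some choice of keys. ∎

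**Remark (kernel norm).** Give each level a weight vector $\phi\in\mathbb R^q$ equal to the indicator of its key, and add one shared coordinate equal to $1$. Score the actions as follows, with all unmentioned scores zero.

- On a transition that advances through the lock, action $a\in[q]$ scores $\phi_a$.
- On a transition to $x_{ab}$, action $a$ scores $1$ and action $b$ scores $2\phi_a$.
- On any other transition, the known action scores $1$.

This represents $M$ as a linear classifier with margin $1$, features of norm at most $2$, and squared weight norm $jL+1=O(K)$. The same weights represent the noise-free expert.

### A.2 The Upper Bound

**The data depend only on $M$.** At a state where the expert acts, Assumption 4.1 gives $\pi^*=\pi_M$. When $\pi_M(a\mid s)>0$, it also gives
$$P(s'\mid s,a)=\frac{V(s'\mid s)\,\mathbf 1\{M(s,s')=a\}}{\pi_M(a\mid s)}. \tag{2}$$
When $\pi_M(a\mid s)=0$, the next state has $V(s'\mid s)=0$. The robot then records a stop symbol in place of that transition and the rest of the episode. With this convention every member of $\mathcal M$ defines a law for the recorded data, and posteriors refer to these laws.

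Let $X$ be the states of a fresh block of expert episodes. It is independent of $M$ and of the data. Write $f(X)$ for the sequence of labels assigned by $f$, and set
$$Y=M(X),\qquad \operatorname{dis}(f)=\Pr\nolimits_X(f(X)\ne Y).$$
The first step with a given property is $\infty$ if no step has it.

**Change of measure.** Fix $M$ and a labeler $g$. At step $i$ of $X$, starting in state $s$, split $\{s':M(s,s')=a\}$ according to whether $g$ would output $a$, "?", or a wrong action. Let $\alpha_i(a),\beta_i(a),\omega_i(a)$ be the three $V(\cdot\mid s)$-masses. Suppressing the history from the notation,
$$\pi_M(a)=\alpha_i(a)+\beta_i(a)+\omega_i(a),\qquad\pi^g(a)\ge\alpha_i(a)+\beta_i(a)/A .$$
Define
$$\varrho_i=\frac{\pi^g(Y_i)}{\pi_M(Y_i)},\qquad\gamma_i=\frac{\alpha_i(Y_i)}{\pi_M(Y_i)}\le\min\{1,\varrho_i\},\qquad\Gamma_i=\gamma_1\cdots\gamma_i .$$

Since the robot and the expert share the dynamics, we have the following rule.

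> $(\ast)$ Run $\pi^g$ from the start of an episode, with the earlier states of the block given. The probability that it begins with a given correctly labeled stretch of $X$ is the expert's probability of that stretch times the product of the $\varrho_i$ over it.

**Lemma A.2.** *Let $\sigma$ be the first step with $g_i\ne Y_i$.*

*(a) For $\lambda>1$, $\ \Pr(\Gamma_i<1/\lambda\text{ for some step }i<\sigma)\le\Pr(\sigma<\infty)/(\lambda-1)$.*

*(b) $\Pr\big(\sigma<\infty,\ g_\sigma=\,?,\ \varrho_\sigma<\tfrac1{2A}\big)\le\Pr(\sigma<\infty,\ g_\sigma\ne\,?)$.*

*(c) For a block of one episode, $\operatorname{err}(\pi^g)\le2\Pr(\sigma<\infty)$.*

*Proof.* Put $U_i=1/\Gamma_i$ for $i<\sigma$ and $U_i=0$ otherwise, with $U_0=1$. On $\{\sigma\ge i\}$, the conditional mean of $U_i/U_{i-1}$ is $\sum_{a:\alpha_i(a)>0}\pi_M(a)\le1$. So $U$ is a nonnegative supermartingale, and it is at least $1$ before $\sigma$.

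(a) Let $x$ be the probability in question. Stop $U$ when it first exceeds $\lambda$, or at the last step. This gives $1\ge\lambda x+\big(1-x-\Pr(\sigma<\infty)\big)$.

(b) If $\omega_i(a)\le\beta_i(a)$, then $\pi^g(a)\ge\pi_M(a)/(2A)$. Given the past and $\sigma\ge i$, the left event therefore occurs at step $i$ with probability at most
$$\sum_{a:\,\omega_i(a)>\beta_i(a)}\beta_i(a)\le\sum_a\omega_i(a).$$
The last sum is the conditional probability that the right event occurs at step $i$. Sum over $i$.

(c) By $(\ast)$, $\operatorname{err}(\pi^g)=\mathbb E(1-\prod_i\varrho_i)_+$. Since $1-\Gamma\le1/\Gamma-1$, this is at most
$$\Pr(\sigma<\infty)+\mathbb EU_T-\Pr(\sigma=\infty)\le2\Pr(\sigma<\infty).\qquad∎$$

**Reduction to a prior.** If $\operatorname{err}(\pi_f)>\epsilon$, part (c) gives $\operatorname{dis}(f)\ge1-(1-\epsilon/2)^N>1/2$. Set
$$\psi=\frac{2KN}{\bar m}\le\frac{6K}{\epsilon\bar m}.$$
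By Markov's inequality, it suffices to obtain $\mathbb E\operatorname{dis}(\hat M)\le C\psi/\Lambda$ for every $M$.

We prove this bound on average when $M$ is drawn from an arbitrary prior and the algorithm uses that prior. The class is finite, so the minimax theorem applies to the convex hull of the resulting risk vectors. It gives a mixture of priors that satisfies the bound for every $M$, with at most twice the constant.

**Two potentials.** For data $\mathcal F$ with posterior $\nu$, define
$$e(\mathcal F)=\mathbb E\operatorname{dis}(f)\ \text{ for } f\sim\nu,\qquad\Psi(\mathcal F)=H(Y\mid X,\mathcal F).$$
Both are averaged over all randomness. The inequality $1-z\le-\log z$ gives $e\le\Psi$.

Suppose $G(f)$ is determined by $(f,X,\mathcal F)$, and $f$ is drawn from the posterior given larger data $\mathcal F'$. Then
$$\Pr(G(f)\ne G(M))=1-\mathbb E\sum_y\Pr(G(M)=y\mid X,\mathcal F')^2. \tag{3}$$
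By Jensen's inequality, this does not increase as $\mathcal F'$ grows. In particular, $e$ does not increase.

**Lemma A.3.** *Let $\xi_1,\dots,\xi_b,\xi$ be experiments that are independent and identically distributed given $(\mathcal F,M)$. Let $\nu'$ be the posterior given $\mathcal F'=(\mathcal F,\xi_1,\dots,\xi_b)$, and let*
$$\ell(\xi)=-\log\nu'\{f:f\text{ labels every recorded transition of }\xi\text{ correctly}\}.$$
*Then $b\,\mathbb E\ell(\xi)\le H(M\mid\mathcal F)-H(M\mid\mathcal F')$ and $(b+1)\,\mathbb E\ell(\xi)\le K$.*

*Proof.* The posterior after $\xi$ is supported on the displayed set, so its divergence from $\nu'$ is at least $\ell(\xi)$. Hence $\mathbb E\ell(\xi)\le I(M;\xi\mid\mathcal F')$. With $\xi_{b+1}=\xi$, the increments
$$I(M;\xi_i\mid\mathcal F,\xi_{<i})=H(\xi_i\mid\mathcal F,\xi_{<i})-H(\xi_1\mid\mathcal F,M)$$
do not increase in $i$. Sum the first $b$ of them, or the first $b+1$. ∎

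Apply the lemma to the $\lfloor m/N\rfloor$ complete blocks in the labeled data $\mathcal F_0$. Since $N(\lfloor m/N\rfloor+1)\ge\bar m/2$,
$$e(\mathcal F_0)\le\Psi(\mathcal F_0)\le\psi. \tag{4}$$

**One stage.** Let $\mathcal F,\mathcal F',\mathcal F''$ be the data before the stage, after its sampling round, and after its noise round. They include the algorithm's random choices, with $M_1$ counted in $\mathcal F''$. Let $\nu,\nu',\nu''$ be the posteriors, and set
$$I_1=\frac{H(M\mid\mathcal F)-H(M\mid\mathcal F')}b,\quad I_2=\frac{H(M\mid\mathcal F')-H(M\mid\mathcal F'')}b,\quad\Delta=\Psi(\mathcal F)-\Psi(\mathcal F'').$$

We use the following notation on the block $X$.

- $Z_i^f$ is the $\nu$-mass of the models that agree with $f$ on steps $1,\dots,i$.
- $\tau_f$ is the first step with $Z_i^f<1/B$, and $\tau=\tau_M$.
- $h$ is the first step at which $M$ and $M_1$ disagree.

Finally, put
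$$p=\Pr(\tau<\infty),\qquad\eta=\Pr(h<\tau).$$
The event $h<\tau$ means that $h$ is finite and $Z_h^M\ge1/B$.

**Lemma A.4 (Sampling round).** *For $B>1$,*
$$e(\mathcal F')\le p+\eta\qquad\text{and}\qquad\eta\le2B^4I_1+e(\mathcal F)/B^2 .$$

*Proof.* The first claim holds because $e(\mathcal F')=\Pr(h<\infty)$.

For the second, condition on $\mathcal F',M,M_1$, and fix a model $f$. The possible prefixes of $X$ ending at step $h$ are mutually exclusive, and each contains a transition that $M_1$ mislabels. Apply $(\ast)$ and Lemma A.2(a) to the labeler $f$. For any $\lambda>1$,
$$\Pr\nolimits_X(h<\infty,\ f\text{ agrees with }Y\text{ through }h)\le\lambda\Pr(M_1\text{ mislabels a block of }\pi_f)+\frac{\operatorname{dis}(f)}{\lambda-1}.$$

Average over $f\sim\nu$ and then over the conditioning. The left side becomes $\mathbb E[Z_h^M;\,h<\infty]\ge\eta/B$.

Given $\mathcal F'$, the model $M_1$ is an independent draw from $\nu'$. So the probability on the right averages to $\mathbb E[1-e^{-\ell(\xi)}]$, where $\xi$ is a fresh block of the sampling round. This is at most $I_1$ by Lemma A.3. Take $\lambda=B^3+1$. ∎

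**Lemma A.5 (Noise round).** *If $\log B\ge4$, then*
$$p\le(7+4\sqrt B)\,\eta+\frac{8\Delta+48AI_2}{\log B}.$$

*Proof.* **Step 1: the noise round reaches step $\tau$.** Given $\mathcal F'$, the models $M$ and $M_1$ are exchangeable. Hence $\Pr(\tau_{M_1}<\infty)=p$ and $\Pr(h<\tau_{M_1})=\eta$. Also, $Z_i^M=Z_i^{M_1}$ for $i<h$. Therefore, with probability at least $1-2\eta$,
$$\tau=\tau_{M_1}\le h, \tag{5}$$
where all three may be infinite.

The algorithm's labeler has $\sigma=\min\{h,\tau_{M_1}\}$, so $\Pr(\sigma<\infty)\le p+\eta$. Its first error is a wrong action exactly when $h<\tau_{M_1}$. Define
$$\mathcal C=\Big\{\sigma=\tau<\infty,\ \ \Gamma_{\tau-1}\ge\tfrac13,\ \ \varrho_\tau\ge\tfrac1{2A}\Big\}.$$
By (5), Lemma A.2(a) with $\lambda=3$, and Lemma A.2(b),
$$\Pr(\mathcal C)\ge(p-2\eta)-\frac{p+\eta}2-\eta=\frac{p-7\eta}2. \tag{6}$$

**Step 2: the label at step $\tau$ is learned.** Let $z$ be the $\nu''$-mass of the models that label step $\tau$ correctly. Let $\xi$ be a fresh experiment of the noise round, with $\ell(\xi)$ computed from $\nu''$. If $\xi$ contains the transition at step $\tau$, then $\ell(\xi)\ge-\log z$.

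Condition on $\mathcal F''$ and $M$, and fix an episode index $r$. The unlabeled history used by an experiment with index $r$ has the law of the first $r-1$ episodes of $X$. Fix this history as well.

The event that $\mathcal C$ holds with $\tau$ in episode $r$ is a disjoint union of initial stretches of that episode. Since $\gamma_i\le\min\{1,\varrho_i\}$, the product of the $\varrho_i$ over each stretch is at least $\Gamma_{\tau-1}\varrho_\tau\ge1/(6A)$. Applying $(\ast)$ and averaging,
$$\mathbb E[-\log z;\ \mathcal C,\ \tau\text{ in episode }r]\le6A\,\mathbb E[\ell(\xi)\mid\text{index }r].$$

Sum over $r$. Lemma A.3, applied to the $bN$ experiments with initial data $(\mathcal F',M_1)$, gives $N\,\mathbb E\ell(\xi)\le I_2$. Thus $\mathbb E[-\log z;\,\mathcal C]\le6AI_2$, and
$$\Pr(\mathcal C,\ z<B^{-1/4})\le\frac{24AI_2}{\log B}. \tag{7}$$

**Step 3: the earlier labels are learned.** Let $G(f)$ consist of $\tau_f$ and the labels of $f$ at all steps before $\tau_f$. By (5), $\Pr(G(M_1)\ne G(M))\le2\eta$. By (3), the same bound holds for a draw from $\nu''$. Markov's inequality gives
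$$\Pr\big(\nu''\{f:G(f)\ne G(M)\}>B^{-1/2}\big)\le2\sqrt B\,\eta. \tag{8}$$

Let $Z_i''$ be the $\nu''$-mass of the models that agree with $Y$ through step $i$, and let
$$\mathcal S=\{\tau<\infty,\ Z_\tau''\ge B^{-1/2}\}.$$
When $\tau<\infty$, we have $Z_\tau''\ge z-\nu''\{f:G(f)\ne G(M)\}$. Moreover $B^{-1/4}-B^{-1/2}\ge B^{-1/2}$. So (6), (7) and (8) give
$$\Pr(\mathcal S)\ge\frac{p-7\eta}2-\frac{24AI_2}{\log B}-2\sqrt B\,\eta. \tag{9}$$

**Step 4: learning these labels uses up entropy.** Let $t=\min\{\tau,NT\}$ and $Y^\circ=(Y_1,\dots,Y_t)$. Given $(X,\mathcal F)$, the step $t$ is a stopping time of the label sequence. The observed value of $Y^\circ$ therefore has conditional probability $Z_t^M$ before the stage and $Z_t''$ after it.

Let $W=Z_t''/Z_t^M$. Then $\mathbb E[1/W]\le1$, and
$$\Delta=I(Y;\mathcal F''\mid X,\mathcal F)\ge I(Y^\circ;\mathcal F''\mid X,\mathcal F)=\mathbb E\log W\ge\mathbb E\big[\log W-1+1/W\big].$$
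The last integrand is nonnegative. On $\mathcal S$ we have $W\ge\sqrt B$, so there it is at least $\frac12\log B-1\ge\frac14\log B$. Hence $\Pr(\mathcal S)\le4\Delta/\log B$. Combining this with (9) proves the lemma. ∎

**Proof of Theorem 4.4.** Let $C_0=2\exp(24)$.

*Case $\rho<C_0$.* Here $\Lambda\le C_0\log(2+k)$. If $k<6$, use no rollouts, and (4) is enough.

Otherwise use one sampling round, with $b=\lfloor n/N\rfloor\ge n/(2N)$ and $B=k^{1/5}$. Then $I_1\le K/b\le\psi/k$. Since $\Psi(\mathcal F_0)=\mathbb E[-\log Z^M_{NT}]$, Markov's inequality and (4) give $p\le\psi/\log B$. Lemma A.4 yields
$$e(\mathcal F')\le\psi\Big(\frac1{\log B}+\frac2B+\frac1{B^2}\Big)\le\frac{20\psi}{\log k}\le\frac{C\psi}\Lambda .$$

*Case $\rho\ge C_0$.* Here $k>A$, so $\kappa=k/\rho\ge A/2\ge1$. Choose
$$R_0=\lfloor\rho/C_0\rfloor,\qquad b=\Big\lfloor\frac n{2R_0N}\Big\rfloor,\qquad B^6=\frac{C_0\kappa}2 .$$
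This uses at most $n$ rollouts and $2R_0\le R$ rounds. We also have $\log B\ge4$ and $A\le B^6$.

Since $N\le3\bar m$, the quantity rounded down to define $b$ is at least $1$. Hence $b\ge C_0\kappa\bar m/(4N)$, which gives $K/b\le\psi/B^6$.

Let $e_s$ be the value of $e$ after stage $s$. Combine Lemmas A.4 and A.5 with the monotonicity of $e$ and the inequality $8+4\sqrt B\le B$. This gives
$$e_s\le\frac{e_{s-1}}B+2B^5I_1+\frac{8\Delta+48AI_2}{\log B},$$
where $I_1,I_2,\Delta$ refer to stage $s$.

Over all stages, the terms $\Delta$ sum to at most $\psi$, and the terms $I_1+I_2$ sum to at most $K/b\le\psi/B^6$. Using (4),
$$\Big(1-\frac1B\Big)\sum_{s=1}^{R_0}e_s\le\frac{3\psi}B+\frac{56\psi}{\log B}\le\frac{59\psi}{\log B}.$$
Because $e_s$ does not increase, $e_{R_0}\le118\psi/(R_0\log B)$. Finally, $R_0\ge\rho/(2C_0)$ and $\log B\ge\frac16\log(2+\kappa)$. So $e_{R_0}\le C\psi/\Lambda$, as required. ∎

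### A.3 The Examples

**Proof of Theorem 5.1.** Take $A=q=2$, a noise-free expert, and independent uniform keys. Every episode starts in one entrance lock of length
$$L=\big\lceil8R\big(3+\log_2(1+n/R)\big)\big\rceil .$$
The last key of the entrance leads to a random branch. The branch is one of $j=\lceil32\epsilon\bar m\rceil$ one-level locks, each with probability $w=1/(2\bar m)$, and is $z_1$ otherwise. We have $16\epsilon\le jw<1$. The hypotheses give $L+1\le T$ and $\log|\mathcal M|\le L+j\le K$.

Apply Lemma A.1 to the entrance, with $v=n$. With probability at least $7/8$, no rollout acts at its last level. With probability at least $1/2$, no labeled demonstration takes branch $i$. Both events hold with probability at least $3/8$, and then the key of branch $i$ is uniform given the data and the entrance keys.

Draw the branch secretly at the start of the episode, and let $\varphi_i$ be the probability that $\hat\pi$ fails somewhere, given branch $i$. Then $\mathbb E\varphi_i\ge3/16$. The sum $w\sum_i\varphi_i$ is at most $jw$, so it exceeds $jw/16\ge\epsilon$ with probability at least $2/15$. The expert never fails, so this sum is at most $\operatorname{err}(\hat\pi)$. Some choice of keys attains the average probability. ∎

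**Proof of Theorem 5.2.** Let $T=\lceil C_1\Lambda'\rceil$ for a large constant $C_1$. A slippery lock has states $(t,d)$, with time $0\le t\le T$ and depth $0\le d\le5t$. Each state with $t<T$ has an independent uniform binary key. The key leads to $(t+1,\max\{d-1,0\})$, and the other action leads to $(t+1,d+5)$.

The expert plays the keys, so its next state from any state does not depend on them. A wrong action adds at most $6$ to its off-path cost, which gives $u=12$.

Use $j=\lfloor K/(3T^2)\rfloor\ge1$ locks, each entered at $(0,0)$ with probability $w=1/(2m)$. The remaining episodes start in the resting states of Appendix A.1. A lock has at most $3T^2$ keys, so $\log|\mathcal M|\le K$. Also $jw\le1$, because $K\le m$.

Fix a lock and condition on no labeled demonstration entering it, an event of probability at least $1/2$. Put $y=t-d$, and let $\Phi$ be the largest $y$ visited so far in this lock, initially $0$.

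At the start of a round, the keys of the states with $y>\Phi$ are independent and uniform, and a rollout never repeats a state of the lock. While $y>\Phi$, each step therefore lowers $y$ by $4$ with probability $1/2$ and otherwise raises it by at most $2$. Since
$$\tfrac12\big((6/5)^2+(6/5)^{-4}\big)<1,$$
the process $(6/5)^y$ is a supermartingale during each excursion above $\Phi$.

An excursion starts at $y\le\Phi+2$, so it reaches $\Phi+2+s$ with probability at most $(5/6)^s$. A rollout has at most $T$ excursions. One round thus raises $\Phi$, in expectation, by at most
$$2+\sum_{s\ge1}\min\{1,\ wnT(5/6)^s\}\le C\log\big((2+n/m)T\big).$$
The same final bound holds for one test episode of $\hat\pi$ started in this lock. After the $R$ rounds and the test episode, $\mathbb E\Phi\le T/4$, provided $C_1$ is large enough.

The test episode can be at depth zero at time $t$ only if $t\le\Phi$. Its expected off-path cost is therefore at least $3T/4$, or at least $3T/8$ without the conditioning.

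The contribution of the locks to $J(\hat\pi)$ thus has mean at least $3jwT/8$ and never exceeds $jwT$. With probability at least $2/7$, it exceeds
$$\frac{jwT}8\ge\frac K{96\,mT}.$$
Since $J(\pi^*)=0$, the theorem follows for some choice of keys. ∎
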